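\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{axiom}[theorem]{Axiom}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\Conv}{\operatorname{Conv}}

\begin{document}

\title{\textbf{An Elementary Proof of Core Equivalence for\\ Productive Economies of Consumer-Producers}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the Core equivalence theorem of Gilles (2018) for atomless economies of consumer-producers with continuous, strictly monotone preferences and free disposal. It uses no Lyapunov theorem, no measurable selection and no integral of a correspondence. Under Increasing Returns to Specialisation, the same argument gives equivalence for the Structured Core.

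Both equivalences are proved for economies that are productive: at every price vector a non-negligible set of agents can earn a positive income. This hypothesis is missing from the original statements, and an example shows that both are false without it. We also shorten the proof that a feasible non-Core allocation is blocked by coalitions of every size in $(0,1)$. That proof does use Lyapunov's theorem, but does not need productivity.
\end{abstract}

\begin{description}
\item[Keywords:] Core equivalence; Consumer-producer; Free disposal; Structured Core.
\item[JEL classification:] C71, D41, D51
\end{description}

\section{Blocking through standard contracts}

That bargaining among many small agents ends in competitive prices is Edgeworth's idea, made exact for a continuum of traders by Aumann (1964) and extended to production by Hildenbrand (1968). Gilles (2018) studies it in an economy of ``consumer-producers'' in the sense of Yang and Ng (1993), each of whom operates a possibly non-convex production set. His main theorem identifies the Core with the set of competitive equilibria at strictly positive prices. A refinement admits only blocking coalitions in which every member is fully specialised and every profession is represented. Basile, Gilles, Graziano and Pesce (2019) extend this programme to collective goods.

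Gilles's proof follows Hildenbrand (1974). It forms the correspondence of preferred net trades, whose integral is convex by Lyapunov's theorem. Measurable selection is then needed twice: to split a net trade into consumption and production, and to pass from an aggregate price inequality to individual ones. The refinement takes a second proof, based on measurable maximisation and on the fact that a correspondence and its convex hull have the same integral.

We show that all of this can be omitted. Offer every agent the same countable list of \emph{contracts} ``consume $x$ and produce $y$'', where $x$ and $y$ are rational vectors, and delete the contracts that almost nobody is willing and able to sign. If some mixture of the remaining contracts leaves a surplus of every good, small groups of signatories in those proportions form a blocking coalition. If no mixture does, a separating hyperplane supplies the prices. For the refinement, each contract also names a profession. Beyond basic integration, the only tools are separation in $\R^\ell$ and the fact that an atomless measure takes all intermediate values.

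The closest earlier argument is Aumann's own. Discarding countably many null sets indexed by rational vectors, and blocking with finitely many small groups, are his devices, and for pure exchange our proof is essentially his. Hammond (1999) also avoids Lyapunov's theorem, in a result on the $f$-core. The recent distributional proof for exchange economies by Greinecker and Podczeck (2026) returns to individual agents through a Lyapunov theorem for Young measures. What we add is to index the sets by consumption-production \emph{pairs} instead of net trades. Free disposal ensures that rational pairs suffice, measurability reduces to taking a section of a measurable set, and a contract already tells its signatories what to produce, so nothing remains to be selected.

One correction is unavoidable. The axioms in Gilles (2018) allow goods that cannot be produced in positive net amount, and then his Theorems 3.5(b) and 4.3 can fail (Examples \ref{ex:core} and \ref{ex:structured}). We prove their full conclusions for \emph{productive} economies, a counterpart of Aumann's assumption that every good is present in the market. No other hypothesis is added. Under the original hypotheses alone, we obtain a supporting price that is an equilibrium price unless it leaves almost everybody without income.

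\subsection*{Outline of the paper}

Section 2 recalls the model. Section 3 states the results on the size of blocking coalitions and on Core equivalence, and Section 4 treats the Structured Core. The proofs are in the appendices. The main one, in Appendix \ref{app:core}, is independent of the other two.

\section{Economies of consumer-producers}

The model is that of Gilles (2018). There are $\ell\geqslant2$ commodities, with unit vectors $e_1,\dots,e_\ell$ and $e=(1,\dots,1)$. We write $x\geqslant x'$ for the coordinatewise order, $x>x'$ if moreover $x\neq x'$, and $x\gg x'$ if the inequality is strict in every coordinate.

\subsection{Individual characteristics}

Agent $a$ has a utility function $u_a\colon\R^\ell_+\to\R$ and a production set $\cP_a\subset\R^\ell$.

\begin{axiom}\label{ax}
For every agent $a$:
\begin{enumerate}
\item[(i)] $u_a$ is continuous, and $u_a(x)>u_a(x')$ whenever $x\gg x'$;
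\item[(ii)] $\cP_a$ is closed, is bounded above, contains $0$, and allows free disposal: $\cP_a-\R^\ell_+\subset\cP_a$;
\item[(iii)] the convex hull $\Conv\cP_a$ contains a vector $z_a>0$.
\end{enumerate}
\end{axiom}

We call $u_a$ \emph{strictly monotone} if $u_a(x)>u_a(x')$ whenever $x>x'$. The \emph{income} of $a$ at prices $p\geqslant0$ is $I(a,p)=\sup\{p\cdot y\mid y\in\cP_a\}$. It is finite and non-negative. If $p\gg0$, then $I(a,p)\geqslant p\cdot z_a>0$.

\subsection{Economies and allocations}

\begin{definition}
An \textbf{economy} $\E$ is a complete probability space $(A,\Sigma,\mu)$ of agents satisfying Axiom \ref{ax}, such that
\begin{enumerate}
\item[(i)] $a\mapsto u_a(x)$ is measurable for each $x$;
\item[(ii)] the graph $\{(a,y)\mid y\in\cP_a\}$ belongs to $\Sigma\otimes\mathcal B(\R^\ell)$;
\item[(iii)] for some integrable $\bar g$ and almost every $a$, we have $y\leqslant\bar g(a)$ for all $y\in\cP_a$.
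\end{enumerate}
It is a \textbf{continuum economy} if $\mu$ is atomless.
\end{definition}

A coalition $S\in\Sigma$ is \emph{non-negligible} if $\mu(S)>0$. An \emph{allocation for $S$} is a pair $(f,g)$ of integrable maps on $S$ with $f(a)\in\R^\ell_+$ and $g(a)\in\cP_a$ almost everywhere. It is \emph{feasible} if $\int_Sf\,d\mu\leqslant\int_Sg\,d\mu$. When no coalition is named, $S=A$.

We use three immediate facts about measurability. The set $\{a\mid y\in\cP_a\}$ is measurable, being a section of the graph. The function $I(\cdot,p)$ is measurable, since by free disposal the supremum can be taken over rational $y$. Finally, $a\mapsto u_a(f(a))$ is measurable for measurable $f\geqslant0$: this is clear for simple $f$, and follows in general by continuity of $u_a$.

\section{Prices and coalitional improvement}

\begin{definition}
An allocation $(f,g)$ is a \textbf{competitive equilibrium} with equilibrium price $p\gg0$ if $\int f\,d\mu=\int g\,d\mu$ and, for almost every $a$, the pair $(f(a),g(a))$ solves
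\[
\max\{u_a(x)\mid x\in\R^\ell_+,\ y\in\cP_a,\ p\cdot x\leqslant p\cdot y\}.
\]
These allocations form the set $\mathcal W(\E)$.
\end{definition}

\begin{definition}
A non-negligible coalition $S$ \textbf{blocks} $(f,g)$ if it has a feasible allocation $(f',g')$ with $u_a(f'(a))>u_a(f(a))$ for almost every $a\in S$. The \textbf{Core} $\mathcal C(\E)$ consists of the feasible allocations that no coalition blocks.
\end{definition}

\subsection{The size of blocking coalitions}

The first result is Theorem 3.4 of Gilles (2018), which extends those of Schmeidler (1972) and Vind (1972). We make explicit that the allocation is feasible, as the original proof also requires.

\begin{theorem}\label{thm:size}
In a continuum economy with strictly monotone utility functions, every feasible allocation outside the Core is blocked, for each $\delta\in(0,1)$, by a coalition of measure $\delta$.
\end{theorem}

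Appendix \ref{app:size} gives a single construction that covers all sizes.

\subsection{Core equivalence in productive economies}

\begin{definition}
An economy is \textbf{productive} if $\mu\{a\mid I(a,p)>0\}>0$ for every $p>0$.
\end{definition}

This holds if some allocation has $\int g\,d\mu\gg0$. It also holds if $z_a\gg0$ in Axiom \ref{ax}(iii) for a non-negligible set of agents. In particular, it is automatic if that axiom is read as requiring a strictly positive vector.

The condition cannot usefully be weakened: if it fails and all agents have the utility function $u(x)=\sum_k\sqrt{x_k}$, then there is no competitive equilibrium at all. Indeed, at $p\gg0$ incomes are positive, so an optimal bundle is non-zero. It is even strictly positive, because moving a small expenditure $t$ from a consumed good to an unconsumed one gains utility of order $\sqrt t$ and loses utility of order $t$. An equilibrium would thus have $\int g\,d\mu=\int f\,d\mu\gg0$, making the economy productive. The Core, however, need not be empty.

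\begin{example}\label{ex:core}
Let $\ell=3$ and $A=[0,1]$ with Lebesgue measure. Every agent has utility $\sum_k\sqrt{x_k}$ and production set $\{z^1,z^2,z^3\}-\R^3_+$, where
\[
z^1=(1,0,0),\qquad z^2=(0,1,-2),\qquad z^3=(0,-2,1).
\]
Axiom \ref{ax} holds and utility is strictly monotone. Every production plan has $y_1\leqslant1$ and $y_2+y_3\leqslant0$. Hence all incomes vanish at $p=(0,1,1)$, and $\mathcal W(\E)=\varnothing$. A coalition can consume none of goods 2 and 3, and on average at most one unit of good 1. So the allocation $f=g=z^1$ is in the Core.\footnote{The original proof breaks down in Lemma B.4 of Gilles (2018), where a bundle on the budget hyperplane is approximated by cheaper ones. This needs positive income, which Lemma B.5 there deduces from Lemma B.4.}
\end{example}

Say that $p>0$ \emph{supports} $(f,g)$ if, for almost every $a$ and all $x\in\R^\ell_+$,
\begin{equation}\label{eq:support}
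u_a(x)>u_a(f(a))\quad\Longrightarrow\quad p\cdot x\geqslant I(a,p).
\end{equation}

\begin{theorem}[Core equivalence]\label{thm:core}
Let $\E$ be an economy.
\begin{enumerate}
\item[(a)] $\mathcal W(\E)\subset\mathcal C(\E)$.
\item[(b)] Suppose that $\mu$ is atomless and all utility functions are strictly monotone. Then each Core allocation is supported by some $p>0$. Unless $I(\cdot,p)=0$ almost everywhere, $p$ is strictly positive and is an equilibrium price for that allocation. In particular, if $\E$ is productive, then $\mathcal C(\E)=\mathcal W(\E)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:core}.

\section{Blocking by specialists}

\subsection{Specialised production}

\begin{definition}
The set $\cP_a$ has \textbf{Increasing Returns to Specialisation} (IRSpec) if there are plans $z^1(a),\dots,z^\ell(a)\in\cP_a$ with $z^k_k(a)>0$ and $z^k_m(a)\leqslant0$ for $m\neq k$, such that
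\[
\cP_a\subset\Conv\{z^1(a),\dots,z^\ell(a)\}-\R^\ell_+ .
\]
\end{definition}

The plan $z^k(a)$ is full specialisation in good $k$. We use the inclusion only through its consequence that specialising costs no income:
\begin{equation}\label{eq:income}
I(a,p)=\max_k\,p\cdot z^k(a)\qquad\text{for all }p\geqslant0.
\end{equation}

\subsection{Equivalence for the Structured Core}

\begin{definition}
Let almost all production sets have IRSpec. A production plan $g'$ \textbf{structures} a coalition $S$ if $S$ is partitioned into non-negligible coalitions $S^1,\dots,S^\ell$ with $g'=z^k$ on $S^k$. The \textbf{Structured Core} $\mathcal C^S(\E)$ consists of the feasible allocations that no coalition $S$ blocks by an allocation $(f',g')$ in which $g'$ structures $S$.
\end{definition}

\begin{theorem}[Structured Core equivalence]\label{thm:structured}
Let $\E$ be a productive continuum economy with strictly monotone utility functions, in which almost all production sets have IRSpec. Then
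\[
\mathcal C^S(\E)=\mathcal C(\E)=\mathcal W(\E).
\]
\end{theorem}

The proof is in Appendix \ref{app:structured}. It includes the verification, absent from the original proof, that all $\ell$ professions in the blocking coalition are non-negligible. Without productivity, both equalities can fail.

\begin{example}\label{ex:structured}
The economy of Example \ref{ex:core} has IRSpec. If $g'$ structures $S$, then $\int_S(g'_2+g'_3)\,d\mu=-\mu(S^2)-\mu(S^3)<0$, so $g'$ is not part of any feasible allocation for $S$. Hence every feasible allocation is in the Structured Core. This includes $f=g=0$, which is not in the Core. Thus $\mathcal W(\E)\subsetneq\mathcal C(\E)\subsetneq\mathcal C^S(\E)$.
\end{example}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item \textsc{Aumann, R.~J.} (1964): ``Markets with a Continuum of Traders,'' \emph{Econometrica}, 32, 39--50.
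\item \textsc{Basile, A., R.~P. Gilles, M.~G. Graziano, and M.~Pesce} (2019): ``The Core of Economies with Collective Goods and a Social Division of Labor,'' CSEF Working Paper 544.
\item \textsc{Gilles, R.~P.} (2018): ``The Core of an Economy with an Endogenous Social Division of Labour,'' arXiv:1809.01470.
\item \textsc{Greinecker, M., and K.~Podczeck} (2026): ``The Core in a Distributional Economy,'' arXiv:2604.25761.
\item \textsc{Hammond, P.~J.} (1999): ``On $f$-Core Equivalence with General Widespread Externalities,'' \emph{Journal of Mathematical Economics}, 32, 177--184.
\item \textsc{Hildenbrand, W.} (1968): ``The Core of an Economy with a Measure Space of Economic Agents,'' \emph{Review of Economic Studies}, 35, 443--452.
\item \textsc{Hildenbrand, W.} (1974): \emph{Core and Equilibria of a Large Economy}. Princeton University Press.
\item \textsc{Schmeidler, D.} (1972): ``A Remark on the Core of an Atomless Economy,'' \emph{Econometrica}, 40, 579--580.
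\item \textsc{Sierpi\'nski, W.} (1922): ``Sur les fonctions d'ensemble additives et continues,'' \emph{Fundamenta Mathematicae}, 3, 240--246.
\item \textsc{Vind, K.} (1972): ``A Third Remark on the Core of an Atomless Economy,'' \emph{Econometrica}, 40, 585--586.
\item \textsc{Yang, X., and Y.-K. Ng} (1993): \emph{Specialization and Economic Organization}. North-Holland.
\end{list}

\appendix
\section*{Appendices: The proofs}

\section{Proof of Theorem \ref{thm:size}}\label{app:size}

As in Vind (1972), the surplus of a blocking coalition is used to recruit a sample of the population. We keep the recruits disjoint from the blocking agents, so that no individual plans have to be averaged. In this appendix only, we use Lyapunov's theorem (see Hildenbrand, 1974) in the following form: if $\mu$ is atomless, $h\colon A\to\R^n$ is integrable, $B\in\Sigma$ and $0\leqslant t\leqslant1$, then some measurable $B'\subset B$ has $\int_{B'}h\,d\mu=t\int_Bh\,d\mu$.

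Let $S$ block the feasible allocation $(f,g)$ by $(f',g')$. For almost every $a\in S$ we have $f'(a)\neq0$ by monotonicity, and $u_a(rf'(a))>u_a(f(a))$ for some rational $r\in(0,1)$ by continuity. A single $r$ serves on a non-negligible set. Replacing $f'$ by $rf'$ there, we may assume that $w=\int_S(g'-f')\,d\mu>0$.

Fix $0<s<\min\{\delta,1-\delta\}$ and put $t=\delta-s\mu(S)$, so that $t>0$ and $s+t<1$. Let
\[
h=\bigl(1,\ g-f,\ \mathbf 1_S,\ \mathbf 1_S(g'-f')\bigr).
\]
Choose $T$ with $\int_Th\,d\mu=t\int h\,d\mu$. Taking the fraction $s/(1-t)$ of the complement, choose $R\subset A\setminus T$ with $\int_Rh\,d\mu=s\int h\,d\mu$. The coalition $T\cup(R\cap S)$ has measure $t+s\mu(S)=\delta$. Assign $(f',g')$ on $R\cap S$ and $(f+\frac st w,\,g)$ on $T$. Almost every member gains, by strict monotonicity in the case of $T$. Total production minus total consumption is $sw+t\int(g-f)\,d\mu-sw\geqslant0$, so the coalition blocks. \qed

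\section{Proof of Theorem \ref{thm:core}}\label{app:core}

\subsection{Proof of Theorem \ref{thm:core}(a)}

Suppose that $S$ blocks an equilibrium with price $p$ by $(f',g')$. Optimality gives $p\cdot f'(a)>p\cdot g'(a)$ for almost every $a\in S$. Integration over $S$ contradicts the feasibility of $(f',g')$. \qed

\subsection{Proof of Theorem \ref{thm:core}(b)}

We use two textbook facts. Disjoint non-empty convex subsets of $\R^\ell$ are weakly separated by a non-zero linear functional. If $\mu$ is atomless, each $E\in\Sigma$ has measurable subsets of every measure in $[0,\mu(E)]$ (Sierpi\'nski, 1922). The first lemma is an abstract form of Aumann's (1964) device.

\begin{lemma}\label{lem:alt}
Let $\mu$ be atomless. For each $j$ in a countable set $J$, let $E_j\in\Sigma$ and $v_j\in\R^\ell$. Put $J_+=\{j\mid\mu(E_j)>0\}$. Then one of the following holds.
\begin{enumerate}
\item[(i)] There is $p>0$ such that, for almost every $a$, we have $p\cdot v_j\geqslant0$ whenever $a\in E_j$.
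\item[(ii)] There are a finite set $F\subset J_+$ and disjoint non-negligible coalitions $S_j\subset E_j$, $j\in F$, with $\sum_{j\in F}\mu(S_j)v_j\ll0$. The set $F$ can be made to contain any given finite subset of $J_+$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sets $E_j$ with $j\notin J_+$ have a null union, so (i) is trivial if $J_+$ is empty. Otherwise let $C=\Conv\{v_j\mid j\in J_+\}$. If $C$ contains no vector $\ll0$, there is $p\neq0$ with $p\cdot v\geqslant p\cdot w$ for all $v\in C$ and $w\ll0$. This forces $p>0$ and $p\cdot v\geqslant0$ on $C$, which gives (i).

In the remaining case, $\sum_{j\in F}\lambda_jv_j\ll0$ for a finite $F\subset J_+$ and positive weights with sum one. As the inequality is strict, finitely many further indices can be added with small positive weights, after which we renormalise. Let $\varepsilon=\min_{j\in F}\mu(E_j)$. Choose disjoint sets $S_j\subset E_j$ of measure $\varepsilon\lambda_j$, one after another. There is always room, since the sets chosen before $S_j$ have total measure at most $\varepsilon(1-\lambda_j)$. This gives (ii).
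\end{proof}

The second lemma is the usual cheaper-point argument (compare Aumann, 1964; Hildenbrand, 1974).

\begin{lemma}\label{lem:price}
Let utility functions be strictly monotone and let $p>0$ support a feasible allocation $(f,g)$. If $I(\cdot,p)>0$ on a non-negligible set, then $p\gg0$ and $p$ is an equilibrium price for $(f,g)$.
\end{lemma}

\begin{proof}
Taking $x=f(a)+\varepsilon e$ in \eqref{eq:support} and letting $\varepsilon\downarrow0$ gives $p\cdot f(a)\geqslant I(a,p)\geqslant p\cdot g(a)$. Since $\int p\cdot(f-g)\,d\mu\leqslant0$, almost every agent satisfies
\begin{equation}\label{eq:budget}
p\cdot f(a)=I(a,p)=p\cdot g(a).
\end{equation}
Consider an agent with positive income who satisfies \eqref{eq:support} and \eqref{eq:budget}. If she prefers $x$ to $f(a)$, then by continuity she also prefers $rx$ for some $r\in(0,1)$, so
\begin{equation}\label{eq:strict}
p\cdot x\geqslant I(a,p)/r>I(a,p).
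\end{equation}
Such an agent exists, and $x=f(a)+e_k$ yields $p_k>0$ for each $k$. Hence $p\gg0$ and all incomes are positive. So \eqref{eq:budget} and \eqref{eq:strict} apply to almost every agent, and show that $(f(a),g(a))$ is optimal. Finally, $\int(g-f)\,d\mu$ is non-negative and has value zero at $p\gg0$, so it vanishes.
\end{proof}

Now let $(f,g)$ be in the Core. For each \emph{contract} $j=(x,y)\in\mathbb Q^\ell_+\times\mathbb Q^\ell$, put
\[
E_j=\{a\mid u_a(x)>u_a(f(a))\text{ and }y\in\cP_a\}\in\Sigma,\qquad v_j=x-y,
\]
and apply Lemma \ref{lem:alt}. In case (ii), the coalition $\bigcup_{j\in F}S_j$ blocks by assigning the pair $j$ to each member of $S_j$. So case (i) holds, for some $p>0$ and all $a$ outside a null set.

For such an $a$, let $u_a(x)>u_a(f(a))$ and $y\in\cP_a$. By monotonicity and free disposal, $a\in E_{(x',y')}$ for all rational $x'\geqslant x$ and $y'\leqslant y$, so $p\cdot x'\geqslant p\cdot y'$. In the limit, $p\cdot x\geqslant p\cdot y$. Thus $p$ supports $(f,g)$, and Lemma \ref{lem:price}, together with part (a), completes the proof. \qed

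\section{Proof of Theorem \ref{thm:structured}}\label{app:structured}

We have $\mathcal W(\E)\subset\mathcal C(\E)\subset\mathcal C^S(\E)$ by Theorem \ref{thm:core}(a) and the definitions. Let $(f,g)\in\mathcal C^S(\E)$, and discard the null set on which IRSpec or the bound $\bar g$ fails.

The maps $z^k$ are measurable. Indeed, $z^k_k(a)>0\geqslant z^i_k(a)$ for $i\neq k$, so at $p=ne_k+e_m$ the maximum in \eqref{eq:income} is attained by $z^k(a)$ once $n$ is large. Therefore
\[
z^k_m(a)=\lim_{n\to\infty}\bigl[I(a,ne_k+e_m)-I(a,ne_k)\bigr].
\]

Let each contract now name a profession. For $j=(x,y,k)\in\mathbb Q^\ell_+\times\mathbb Q^\ell\times\{1,\dots,\ell\}$, put
\[
E_j=\{a\mid u_a(x)>u_a(f(a))\text{ and }y\leqslant z^k(a)\}\in\Sigma,\qquad v_j=x-y.
\]
For each fixed $k$ these countably many sets cover $A$, so $J_+$ contains a contract for every profession. Apply Lemma \ref{lem:alt}.

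In case (ii), take $F$ to contain a contract for every profession, and let $S=\bigcup_{j\in F}S_j$. For $a\in S_j$ with $j=(x,y,k)$, set $f'(a)=x$ and $g'(a)=z^k(a)$. Then $g'$ structures $S$, and it is integrable because $y\leqslant g'\leqslant\bar g$ on $S_j$. Every member gains, and
\[
\int_S(f'-g')\,d\mu\leqslant\sum_{j\in F}\mu(S_j)v_j\ll0.
\]
This contradicts $(f,g)\in\mathcal C^S(\E)$.

So case (i) holds for some $p>0$. Rational approximation, as in Appendix \ref{app:core}, shows that for almost every $a$, $u_a(x)>u_a(f(a))$ implies $p\cdot x\geqslant p\cdot z^k(a)$ for all $k$. By \eqref{eq:income}, $p$ supports $(f,g)$. Since $\E$ is productive, Lemma \ref{lem:price} gives $(f,g)\in\mathcal W(\E)$. \qed

\end{document}
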